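# Uniform Phase Retrieval of Quaternion Signals via Wirtinger Flow with O(d) Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Ng proved that spectrally initialized quaternion Wirtinger flow (QWF) recovers one fixed $d$-dimensional signal from $n\gtrsim d\log n$ Gaussian phaseless measurements. We show that the same update, with a step size of the same order, recovers *all* signals from a single set of $O(d)$ measurements. It does so from almost every initial point and eventually contracts at their linear rate. We then bound the number of iterations when the iterates receive occasional, very small random perturbations. The bound is polynomial for every signal. For a fixed signal it is $O(\sqrt d\,[\mathrm{polylog}\,d+\log(1/\delta)])$ to reach accuracy $\delta$, still with $O(d)$ measurements. This bound rests on a counting argument showing that gradient descent leaves a saddle of high index in many directions at once. All results also hold for complex signals.

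## I. Introduction

The quaternions $\mathbb Q$ allow the three channels of a color image to be processed as one signal. With this application in view, Chen and Ng [1] introduced quaternion phase retrieval, the recovery of $x\in\mathbb Q^d$ from $y_k=|\alpha_k^*x|^2$, $k\in[n]$. They showed that $O(d)$ Gaussian measurements determine every signal up to a right phase factor. Their main result [1, Theorem 2] concerns QWF, which is gradient descent on the quartic least-squares loss. For a fixed signal, $n\gtrsim d\log n$ and spectral initialization, steps of order $1/d$ contract the squared error by $1-c/d$. Thus the algorithm loses both uniformity and a logarithm relative to identifiability.

The same gap exists over $\mathbb R$ and $\mathbb C$. Wirtinger flow was introduced in [2]. For real signals, larger steps were justified in [3] and random initialization in [4], with at least $d\log d$ measurements. The absence of spurious local minima was proved for $n\gtrsim d\log^3d$ in [5] and for $n\gtrsim d\log d$ in [6], [7], and [7] lists the optimal sample size as open. See also [9] for the passage from landscape to convergence. Below $d\log d$, one-point convexity fails close to the signal [8]. The guarantees in [2]–[7] concern a fixed signal, and uniform concentration of the loss requires $n\gtrsim d^2$ [7]. Linear sample size has been reached by changing the loss or the gradient [10]–[12], or by overparametrization [7]. Quaternion algorithms of the former kind appear in [1], [13].

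Here the loss and the gradient are left unchanged. Our contributions are the following.

- (Uniform Recovery). With $n\ge C_0d$, one Gaussian matrix makes QWF converge for every signal, from almost every initial point (Theorem 1). The step size is of the largest order possible for all signals, and the underlying geometry fails over $\mathbb R$ (Remark 1).
- (Iteration Complexity). Theorem 1 does not bound the time before linear convergence starts. With a small dither, we bound it polynomially for all signals and by polylogarithmically many multiples of $1/\eta$ for typical ones, where $\eta$ is the step size (Theorem 2). This improves both the sample size and the iteration count of [1] (Corollary 1).

Several ideas are borrowed. Separating a few large measurements from the rest is standard in random matrix theory [14]. Testing curvature on tangential projections of the signal comes from synchronization [15]. Perturbed gradient descent and its two-trajectory analysis are due to Jin et al. [16], and Theorem 2(a) follows their argument. That argument uses one unstable direction and gives only inverse-polynomial progress per perturbation. Theorem 2(b) instead encodes a trajectory by finitely many observations, in the spirit of determining nodes [17], and counts the codes.

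Section II collects preliminaries. Section III proves uniform recovery, Section IV treats the dithered algorithm, and Section V concludes. The concentration estimates are in the Appendix.

## II. Notations and Preliminaries

The letters $C,c$ denote positive absolute constants, and $a^+=\max(a,0)$. We put
$$\omega=n/d,\qquad \Lambda=1+d^2/n .$$

### A. Gaussian Vectors

Let $\mathbb K$ be $\mathbb Q$ or $\mathbb C$, let $\beta\in\{4,2\}$ be its real dimension, and set $\kappa=2/\beta$. We view $\mathbb K^d$ as a real Euclidean space with $\langle p,q\rangle=\Re(p^*q)$. Eigenvalues of real-linear operators are counted in this space. The error is $\operatorname{dist}(z,x)=\min_{|\mathtt q|=1}\|z-x\mathtt q\|$.

The matrix $A$ has rows $\alpha_k^*$, and all real coordinates of its entries are independent $\mathcal N(0,1/\beta)$. Rotational invariance gives (see [1, Lemma 8])
$$
\begin{aligned}
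\mathbb E\,|\alpha^*p|^2\alpha\alpha^*&=\|p\|^2I+\kappa pp^*,\\
2\,\mathbb E\langle\alpha^*p,\alpha^*q\rangle^2&=\kappa\|p\|^2\|q\|^2+2(1+\kappa)\langle p,q\rangle^2-\kappa|p^*q|^2 .
\end{aligned}\tag{1}
$$

### B. The Loss and Its Derivatives

Write $u_k=\alpha_k^*z$ and $r_k=|u_k|^2-y_k$. As in [1], the loss and the QWF update are
$$f(z)=\frac1n\sum_kr_k^2,\qquad \nabla f(z)=\frac1n\sum_kr_k\alpha_ku_k,\qquad z_{t+1}=z_t-\eta\nabla f(z_t).\tag{2}$$
Here $\nabla f$ is one quarter of the Euclidean gradient. Its derivative is the symmetric operator $H(z)$ with
$$\langle p,H(z)p\rangle=\frac1n\sum_k\Big(r_k|\alpha_k^*p|^2+2\langle u_k,\alpha_k^*p\rangle^2\Big).\tag{3}$$

### C. Two Facts on Gradient Descent

**Fact 1** [18]. Let $F$ be real analytic, and let $(z_t)$ be a bounded sequence of gradient descent iterates with constant step size. If $F(z_t)-F(z_{t+1})\ge a\|z_{t+1}-z_t\|^2$ for some $a>0$ and all $t$, then $z_t$ converges to a critical point.

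**Fact 2** [19]. Let $\Phi$ be a $C^1$ map of an open subset of a Euclidean space into itself, with everywhere invertible derivative. The points whose orbits converge to a fixed point at which $D\Phi$ has an eigenvalue of modulus greater than one form a null set.

## III. Uniform Recovery by Quaternion Wirtinger Flow

### A. The Main Theorem

Let $\Theta(z)=(\frac1n\sum_ky_k^2)^{1/2}+f(z)^{1/2}$. We call $\eta>0$ *admissible for $z_0$* if
$$\eta\sqrt\Lambda\,\Theta(z_0)<10^{-3}.$$
This can be checked from the data. It is compatible with rescaling, so we assume $\|x\|=1$ throughout.

**Theorem 1.** *Let $n\ge C_0d$. With probability at least $1-Ce^{-cd}$, the following hold simultaneously for all unit signals $x\in\mathbb K^d$ and all $\eta>0$.*

*(a) For almost every $z_0$ for which $\eta$ is admissible, $f(z_t)\to0$ and $\operatorname{dist}(z_t,x)\to0$.*

*(b) If $\eta$ is admissible for $z_0$, then from the first time that $f(z_t)\le10^{-6}/\Lambda$ onward,*
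$$\operatorname{dist}^2(z_{t+1},x)\le(1-\eta/1000)\operatorname{dist}^2(z_t,x).\tag{4}$$

*(c) Every $\eta\le10^{-5}/\Lambda$, in particular $\eta=10^{-5}/d$, is admissible for all $\|z_0\|\le2$.*

The null set in (a) depends on $A$, $x$ and $\eta$. An initial point drawn independently from a density avoids it, even if $x$ was chosen after seeing $A$.

**Remark 1.** The order $1/\Lambda$ in (c) is optimal. For $x=\alpha_1/\|\alpha_1\|$ we have $\langle x,H(x)x\rangle=\frac2n\sum y_k^2\ge c\Lambda$ with high probability. Since $H(x)$ vanishes along the solution set, a step $\eta>C/\Lambda$ increases the error at points arbitrarily close to $x$.

The restriction $\beta\ge2$ is also needed. Over $\mathbb R$, take $x,z$ in the span of $\alpha_1,\alpha_2$ whose first two linear measurements are $(a,a)$ and $(a,-a)$, with $\|x\|=1$. With high probability $a\asymp\sqrt d$, and $f(z)=O(1)$ because the other rows are independent of $x,z$. On the hyperplanes $\alpha_1^\perp$ and $\alpha_2^\perp$ we have $f\ge a^4/n$. For $C_0d\le n\le cd^2$, the component of a sublevel set containing $z$ therefore holds a spurious local minimizer.

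### B. The Splitting Condition

We use only the following property of $A$. Let $A_S$ be the submatrix with rows in $S$.

**Condition 1** (Splitting Condition). We have $\omega\ge\epsilon^{-4}$ and $\|A^*A/n-I\|\le\epsilon$. For every two-dimensional right subspace $E\subset\mathbb K^d$ there is $S\subset[n]$ such that:

(S1) $|S|\le d/2$ and $\|A_SA_S^*/d-I\|\le\epsilon$.

(S2) $|\alpha_k^*p|^2\le\frac12\sqrt\omega\,\|p\|^2$ for all $k\notin S$ and $p\in E$.

(S3) Whenever at least two of $p_1,\dots,p_4\in\mathbb K^d$ lie in $E$,
$$\Big|\frac1n\sum_{k\notin S}\langle\alpha_k^*p_1,\alpha_k^*p_2\rangle\langle\alpha_k^*p_3,\alpha_k^*p_4\rangle-\mathbb E\langle\alpha^*p_1,\alpha^*p_2\rangle\langle\alpha^*p_3,\alpha^*p_4\rangle\Big|\le\epsilon\prod_i\|p_i\|.$$

**Lemma 1.** *For each $\epsilon\in(0,1)$, Condition 1 holds with probability at least $1-C(\epsilon)e^{-c(\epsilon)d}$ when $n\ge C(\epsilon)d$.*

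The proof is in the Appendix. From now on we assume Condition 1 with a sufficiently small absolute constant $\epsilon$. In terms of the form $C\epsilon$ or $C\sqrt\epsilon$, the constant $C$ does not depend on $\epsilon$. By (1), (S1) and (S3),
$$\frac1n\sum_k|\alpha_k^*p|^4\le4\Lambda\|p\|^4\qquad\text{for all }p.\tag{5}$$

### C. Proof of Convergence

#### 1) Smoothness

Let $M=\sqrt\Lambda\,\Theta(z_0)$ and $\mathcal L=\{z:f(z)\le\Theta(z_0)^2\}$. The set $\mathcal L$ lies in the convex set
$$\mathcal C=\Big\{z:\Big(\frac1n\sum_k|u_k|^4\Big)^{1/2}\le2\Theta(z_0)\Big\}.$$

**Lemma 2.** *On $\mathcal C$ we have $\|H\|\le14M$. If $\eta$ is admissible and $z\in\mathcal L$, then*
$$\|\nabla f(z)\|^2\le4Mf(z),\qquad f(z-\eta\nabla f(z))\le f(z)-2\eta\|\nabla f(z)\|^2.$$

*Proof.* The bounds on $H$ and $\nabla f$ follow from (2), (3), (5) and Cauchy–Schwarz. Expanding the square in $f$ gives, for $z\in\mathcal L$,
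$$f(z+p)\le f(z)+4\langle\nabla f(z),p\rangle+36M\|p\|^2+8\Lambda\|p\|^4.\tag{6}$$
For $p=-\eta\nabla f(z)$ we have $\Lambda\|p\|^2\le4\eta^2M^3\le M/2$. The last claim follows because $\eta M<10^{-3}$. $\square$

#### 2) Block coordinates

Fix $z$. Multiplying $x$ on the right by a phase factor does not change $f$, so assume $s:=x^*z\ge0$. Put
$$h=z-x,\qquad R=\max(1,\|z\|),\qquad\lambda=(1+\kappa)\|z\|^2-1.$$
Then $\|h\|=\operatorname{dist}(z,x)$. Take $S$ from Condition 1 for a subspace containing $x$ and $z$. Let $B=A_S/\sqrt d$, $f_S=\frac1n\sum_{k\in S}r_k^2$ and $S_0=S\cup\{0\}$.

The *blocks* of a vector $p$ are $\hat p_k=\alpha_k^*p/\sqrt d$ for $k\in S$, together with the orthogonal projection $\hat p_0$ of $p$ onto $\ker B$. We write $|\cdot|$ for the norm of any block. By (S1), the blocks can be prescribed arbitrarily, and
$$\Big|\sum_{k\in S_0}\hat p_k^*\hat q_k-p^*q\Big|\le\epsilon\|p\|\|q\|.\tag{7}$$
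Call $p$ *tangent* if $\langle\hat z_k,\hat p_k\rangle=0$ for all $k\in S_0$. Define
$$\nu_0=\lambda,\qquad\nu_k=\lambda+r_k/\omega,\qquad g_k=r_k\hat z_k/\omega\qquad(k\in S),$$
and $\Psi=\frac\lambda2(\|z\|^2-1)+\kappa s(1-s)$.

**Lemma 3.** *For every $z$ and every tangent $p$,*
$$\tfrac15\|h\|^2\le f-f_S\le9R^2\|h\|^2,\tag{8}$$
$$\|\nabla f-\lambda z+\kappa sx-B^*g\|\le2\epsilon R^2\|h\|,\tag{9}$$
$$\langle p,Hp\rangle\le\sum_{S_0}\nu_k|\hat p_k|^2-\kappa\Big|\sum_{S_0}\hat x_k^*\hat p_k\Big|^2+C\epsilon R^2\|p\|^2,\tag{10}$$
$$\langle\nabla f,h\rangle\ge\Psi+\tfrac12f_S+\tfrac12\sum_{S_0}\nu_k|\hat h_k|^2-C\epsilon R^2\|h\|^2.\tag{11}$$
*Moreover,*
$$\Psi\ge\kappa\big(\tfrac12-0.54(1-s)^+\big)\|h\|^2,\qquad\text{and}\quad\Psi\ge\tfrac\kappa4R^2\|h\|^2\ \text{ if }R\ge2.\tag{12}$$

*Proof.* We have $r_k=\langle\alpha_k^*h,\alpha_k^*(z+x)\rangle$, and $h^*(z+x)$ is real. By (1), the Gaussian mean of $r_k^2$ lies between $\kappa/2$ and $1+\kappa$ times $\|h\|^2\|z+x\|^2$. Since $1\le\|z+x\|\le2R$, (S3) gives (8).

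The Gaussian mean of the gradient is $\lambda z-\kappa sx$, and the rows in $S$ contribute exactly $B^*g$. So (S3) gives (9).

The Gaussian mean of (3) is $\lambda\|p\|^2+2(1+\kappa)\langle z,p\rangle^2-\kappa|x^*p|^2$. For tangent $p$, the rows in $S$ contribute $\sum_S(r_k/\omega)|\hat p_k|^2$, and $|\langle z,p\rangle|\le\epsilon R\|p\|$. Thus (S3) and (7) give (10).

For (11), pair (9) with $h$ and use (7) together with
$$2\langle u_k,\alpha_k^*h\rangle=r_k+|\alpha_k^*h|^2,\qquad2\langle z,h\rangle=\|z\|^2-1+\|h\|^2.$$

Finally, let $a=1-s$ and $b=\|z\|^2-1=\|h\|^2-2a$. Since $\kappa\le1$,
$$\frac\Psi\kappa=\frac{1+\kappa}{2\kappa}b^2-a^2+\frac{\|h\|^2}2\ \ge\ b^2-a^2+\frac{\|h\|^2}2 .$$
Now $b^2-a^2=\|h\|^4-4a\|h\|^2+3a^2\ge-(4-2\sqrt3)a^+\|h\|^2$, which gives the first bound in (12). If $R\ge2$, then $b\ge\frac34R^2$, $|a|\le R-1\le R^2/4$ and $\|h\|^2\le2R^2$, which gives the second. $\square$

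#### 3) Global curvature

**Lemma 4.** *If $H(z)\succeq-\epsilon I$, then $\|\nabla f(z)\|^2\ge cf(z)$.*

*Proof.* Each block has real dimension at least two, so it supports a nonzero tangent vector. By (10),
$$\nu_k\ge-C\epsilon R^2\qquad(k\in S_0).\tag{13}$$
If $R\ge2$ or $s\ge1/8$, then (12) gives $\Psi\ge R^2\|h\|^2/320$. By (8), (11) and (13), $\langle\nabla f,h\rangle\ge cf$. The claim follows from $\|h\|^2\le5f$.

Now let $R<2$ and $s<1/8$. The same inequalities give $f\le C(1+\|\nabla f\|)$, so it suffices to show $\|\nabla f\|>\epsilon$. Suppose not. Then (9) and (S1) give $\|g\|\le C$. Taking blocks in (9) yields
$$\nu_k\hat z_k=\kappa s\hat x_k+e_k,\qquad\sum_{S_0}|e_k|^2\le C\epsilon^2.\tag{14}$$
Pairing with $\hat z_k$ and using (13),
$$\sum_{S_0}\nu_k^+|\hat z_k|^2\le\kappa s^2+C\epsilon.\tag{15}$$

Take weights $w_k\in[0,1]$. For each $\mathtt q$ in the standard real basis of $\mathbb K$, let $\hat p_k$ be $w_k$ times the projection of $\hat x_k\mathtt q$ onto the real orthogonal complement of $\hat z_k$. This defines a tangent vector. The $\beta$ vectors $\hat x_k\mathtt q$ are orthogonal and of equal length. Hence the average over $\mathtt q$ of $\sum_k\langle\hat x_k\mathtt q,\hat p_k\rangle$ is at least $(1-1/\beta)\sum_kw_k|\hat x_k|^2$. Applying (10) with the best $\mathtt q$ gives
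$$\frac\kappa4\Big(\sum_{S_0}w_k|\hat x_k|^2\Big)^2\le\sum_{S_0}\nu_k^+w_k^2|\hat x_k|^2+C\epsilon.\tag{16}$$

Let $K=\{k\in S:r_k<0\}$. First take $w_k=|\hat z_k|/|\hat x_k|$ on $K$ and $w_k=0$ elsewhere. By (15) and (16), $\sum_K|\hat z_k|^2\le2s+C\sqrt\epsilon$. Since $\lambda\ge-C\epsilon$, we have $\|z\|^2\ge\frac12-C\epsilon$, and so $\sum_{S_0\setminus K}|\hat z_k|^2\ge\frac15$. Outside $K$ we have $\nu_k\ge\lambda$. Thus (15) gives $\lambda^+\le5\kappa s^2+C\epsilon$.

Next take all $w_k=1$. On $K\cup\{0\}$ we have $\nu_k\le\lambda$. On the other blocks $\nu_k^+|\hat x_k|^2\le|\nu_k\hat z_k||\hat x_k|$, and these terms sum to at most $\kappa s+C\epsilon$ by (14). So (16) gives
$$\kappa/4\le5\kappa s^2+\kappa s+C\epsilon\le13\kappa/64+C\epsilon,$$
a contradiction. $\square$

#### 4) Local curvature

Near the signal, the only obstruction to contraction comes from
$$S_-=\{k\in S:\nu_k<-\kappa/2\},\qquad X=\frac1{2n}\sum_{k\in S_-}|r_k||\alpha_k^*h|^2 .$$

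**Lemma 5.** *Let $\operatorname{dist}(z,x)\le1/100$.*

*(a) $\langle\nabla f,h\rangle\ge f/100-X$.*

*(b) Every $k\in S_-$ has $y_k>\omega/2$, and $X\le\min\{5f\sqrt{\Lambda f},\ \frac2n\sum_{S_-}y_k^2\}$.*

*(c) $H(z)$ has at least $|S_-|$ eigenvalues that are at most $-\epsilon$.*

*(d) If $z\in\mathcal L$ and $\eta$ is admissible, then*
$$\operatorname{dist}^2(z-\eta\nabla f,x)\le\|h\|^2-\tfrac3{200}\eta f+2\eta X.$$

*Proof.* Here $\lambda\ge0.9\kappa$, and $\Psi\ge0.49\kappa\|h\|^2$ by (12). Using $\nu_k\ge r_k/\omega$ on $S_-$, (11) gives
$$\langle\nabla f,h\rangle\ge\tfrac1{10}\|h\|^2+\tfrac12f_S-X.$$
Together with (8), this proves (a).

For $k\in S_-$ we have $y_k\ge-r_k>\omega/2$. In particular $|u_k|^2<y_k$, so $|\alpha_k^*h|^2\le4y_k$. This gives the second bound on $X$. The first follows from Cauchy–Schwarz, (5) and (8).

The tangent vectors supported on the blocks in $S_-$ form a space of dimension at least $|S_-|$. On it, (10) gives $\langle p,Hp\rangle\le-\|p\|^2/8$, proving (c).

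For (d), expand $\|h-\eta\nabla f\|^2$ and use (a) and Lemma 2. $\square$

**Proof of Theorem 1.** Fix $x$ and $\eta$. By Lemma 2, the open set of points for which $\eta$ is admissible is mapped into itself, and $I-\eta H$ is invertible on it. Orbits are bounded by (8), so they converge to critical points by Fact 1. By Lemma 4, $H$ has a negative eigenvalue at every critical point with $f>0$. Fact 2 and (8) now give (a).

The inequality $f\le10^{-6}/\Lambda$ persists once it holds. It implies $\|h\|\le1/100$ and $X\le f/200$. Lemma 5(d) and (8) then give (4).

If $\|z_0\|\le2$, then $\Theta(z_0)\le12\sqrt\Lambda$ by (5). This proves (c). $\square$

**Remark 2.** If $n\ge2d\max_ky_k$, then $S_-$ is empty, and (4) holds from $t=0$ whenever $\operatorname{dist}(z_0,x)\le1/100$. This covers the regime $n\gtrsim d\log n$ of [1]. The next section deals with the case in which $S_-$ may be nonempty.

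## IV. Dithered Quaternion Wirtinger Flow

### A. The Algorithm and Its Guarantee

**Algorithm 1** (Dithered QWF). *Input:* $z_0$, step size $\eta$, radius $\sigma$, round length $N$.

1. While $f(z)>10^{-6}/\Lambda$, perform a *round*: add to $z$ an independent uniform point of the ball of radius $\sigma$, then make $N$ updates (2).
2. Continue with the updates (2), without perturbation.

Put $Y=\max(1,\max_ky_k)$ and $\ell=\log(1/\sigma)$.

**Theorem 2.** *There are absolute constants $C_1,C_2$ such that, on the event of Theorem 1, the following holds for every unit signal. Let $\|z_0\|\le2$, let $\eta$ be admissible, and let $0<\sigma\le n^{-C_1}$ and $N=\lceil C_2\ell/\eta\rceil$. Each statement below holds with probability at least $1-\sqrt\sigma$ over the perturbations.*

*(a) Step 1 ends within $C\Lambda^3\ell^4/\eta$ iterations.*

*(b) If $\frac1n\sum_ky_k^3\le10$ and $\operatorname{dist}(z_0,x)\le1/200$, then Step 1 ends within $CY^{11}\ell^{13}/\eta$ iterations.*

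*Throughout Step 2 the contraction (4) holds.*

**Corollary 1.** *Fix a unit signal and let $n\ge C_0d$. Use the initialization of Section IV-C, and run Algorithm 1 with $\eta=10^{-4}/\sqrt\Lambda$ and $\sigma=n^{-C_1}$. With probability at least $1-Ce^{-cd}-Cn^{-10}$, every accuracy $\delta\in(0,1)$ is reached within*
$$C\big(1+d/\sqrt n\big)\big(\log^{24}n+\log(1/\delta)\big)$$
*updates.*

For comparison, [1, Theorem 2] uses $n\gtrsim d\log n$ measurements and $O(d\log(1/\delta))$ updates.

### B. Escape from Saddles

Let $L=\eta N$, so that $C_2\ell\le L\le2C_2\ell$. Let $\varrho=1+\eta\epsilon$.

**Lemma 6.** *Let $G$ be symmetric with $\eta\|G\|\le1$, and let $V$ be the span of its eigenvectors with eigenvalue at most $-\epsilon$. Suppose that $p_0\in V$ and, for $t<N$,*
$$p_{t+1}=(I-\eta G)p_t+\eta e_t,\qquad\|e_t\|\le\frac1{4L}\max_{i\le t}\|p_i\|+a.$$
*Then $\|p_0\|\le2\varrho^{-N}\|p_N\|+4La$.*

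*Proof.* Let $P=\max_{t\le N}\varrho^{-t}\|p_t\|$. Solving forward on $V^\perp$ bounds that component of $p_t$ by $\varrho^t(P/4+La)$. Solving backward on $V$ bounds the other by $\varrho^t(\varrho^{-N}\|p_N\|+P/4+La)$. Hence $P\le\varrho^{-N}\|p_N\|+P/2+2La$. $\square$

We also need a volume bound. Suppose all slices of a measurable set $\mathcal B$ parallel to a $j$-dimensional subspace, $j\ge1$, have diameter at most $C\varrho^{-N}$. For $\xi$ uniform in the ball of radius $\sigma$, Fubini's theorem gives
$$\mathbb P(\xi\in\mathcal B)\le\big(C\sqrt d\,\varrho^{-N}/\sigma\big)^j\le e^{-\epsilon Lj/4},\tag{17}$$
provided $C_2$ is large.

If $\frac1n\sum y_k^3\le10$, then Hölder's inequality and $|S|\le d$ give $X\le10\omega^{-1/3}\le\epsilon$ in Lemma 5. So for $z\in\mathcal L$ with $\|h\|\le1/100$,
$$\operatorname{dist}^2(z-\eta\nabla f,x)\le\|h\|^2-\eta f/100+2\eta\epsilon\le\max(\|h\|^2,1000\epsilon).\tag{18}$$

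**Lemma 7.** *In the setting of Theorem 2, let a round start at $z^\circ$ with $10^{-6}/\Lambda<f(z^\circ)\le f(z_0)$. With probability at least $1-\sigma$, the round lowers $f$ by at least $\Delta$, where:*

*(a) $\Delta=c_1L^{-3}\Lambda^{-2}$ in general;*

*(b) $\Delta=c_1(YL)^{-11}f(z^\circ)$ if $\frac1n\sum y_k^3\le10$ and $\operatorname{dist}(z^\circ,x)\le1/150$.*

*Proof.* Write $z_t(\xi)$, $0\le t\le N$, for the orbit starting at $z^\circ+\xi$. By (6), the perturbation raises $f$ by at most $C\Lambda\sigma$. Since $Y,\Lambda\le2n$, this is at most $\min(\Delta,1/4)$ when $C_1$ is large. In particular, all these orbits lie in $\mathcal L$.

Call $\xi$ *bad* if $f(z_N(\xi))>f(z^\circ)-\Delta$. For bad $\xi$, Lemma 2 gives
$$\eta\sum_{t<N}\|\nabla f(z_t(\xi))\|^2\le\Delta.$$
We may assume that a bad $\xi$ exists. Fix one, and choose on its orbit a point $\bar z$ with
$$\|\nabla f(\bar z)\|^2\le\Delta/L,\qquad f(\bar z)\ge f(z^\circ)/2.\tag{19}$$
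The point $\bar z$ does not depend on the perturbation actually drawn. By Cauchy–Schwarz and $\|A\|^2\le2n$, every bad orbit satisfies
$$\max_t\|z_t(\xi)-\bar z\|^2\le CL\Delta,\qquad\sum_k\max_t|\alpha_k^*(z_t(\xi)-\bar z)|^2\le CnL\Delta.\tag{20}$$
For two bad perturbations, the difference $v_t=z_t(\xi)-z_t(\xi')$ obeys
$$v_{t+1}=(I-\eta H_t)v_t,$$
where $H_t$ is the average of $H$ over the segment joining the two iterates. This segment lies in $\mathcal C$.

*Proof of (a).* For small $c_1$, (19) and Lemma 4 show that $H(\bar z)$ has an eigenvalue below $-\epsilon$. By (3), (5) and Hölder's inequality, $H$ is $C\Lambda$-Lipschitz on $\mathcal C$. So (20) gives $\|H_t-H(\bar z)\|\le1/(4L)$. Apply Lemma 6 with $G=H(\bar z)$ and $a=0$. The slices of the bad set parallel to $V$ have diameter at most $C\varrho^{-N}$, and (17) finishes the proof.

*Proof of (b).* By (18), all orbits stay within distance $1/100$ of the solution set.

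*Step 1: the index is large.* Apply Lemma 5 at $\bar z$, and let $m=|S_-|$. By (8) and (19), $\langle\nabla f,h\rangle\le f/200$ there, so $X\ge f/200$. Parts (b) and (c) of that lemma give
$$m\ge\frac{nf(\bar z)}{400Y^2},\qquad\omega\le2Y,\tag{21}$$
and $H(\bar z)$ has at least $m\ge1$ eigenvalues that are at most $-\epsilon$.

*Step 2: few rows are large or move.* Set
$$U=C_3Y^3L^2,\qquad\theta=\frac{c_2}{L\sqrt U},\qquad\tau=\frac{c_2}{LU^2}.$$
The constants are chosen in the order $c_2$, $C_3$, $c_1$, and then $C_2$, $C_1$. For bad $\xi$, let $J(\xi)$ be the set of rows $k$ such that
$$|\alpha_k^*\bar z|^2>U\quad\text{or}\quad\max_t|\alpha_k^*(z_t(\xi)-\bar z)|>\theta.$$

At $\bar z$ we have $\|\lambda\bar z-\kappa sx\|\le C\|h\|$. So (9), (8) and (19) give $\|g\|^2\le Cf(\bar z)$. Since $g_k=\sqrt d\,r_ku_k/n$, (21) yields
$$\sum_{k\in S}r_k^2|u_k|^2\le C\omega nf(\bar z)\le CY^3m.$$
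A row of the first kind belongs to $S$ by (S2) and (21), and it has $r_k\ge U/2$. There are thus at most $CY^3m/U^3$ such rows. By (20), at most $CnL\Delta/\theta^2$ rows are of the second kind. Also $n\Delta\le800c_1Y^{-9}L^{-11}m$ by (19) and (21). Taking $C_3$ large and then $c_1$ small gives
$$|J(\xi)|\le m':=\Big\lfloor\frac{\epsilon m\tau}{300L}\Big\rfloor .$$

*Step 3: encoding.* Given $J=J(\xi)$, let $\Pi$ be the orthogonal projection onto $\ker A_J$. The *sampling times* are the multiples of $\lceil\tau/\eta\rceil$ in $[0,N]$. There are at most $2L/\tau$ of them.

Put $\zeta=\varrho^{-N}/(LU)$, and fix a $\zeta$-net of the ball of radius $2$ in the range of $I-\Pi$, with at most $(6/\zeta)^{4m'}$ points. The *code* of $\xi$ consists of $J$ and, for each sampling time $t$, the net point nearest to $(I-\Pi)z_t(\xi)$, with ties broken in a fixed order. Since $\log(6/\zeta)\le2L$, the logarithm of the number of codes is at most
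$$m'\log(n+1)+16m'L^2/\tau\le\epsilon mL/16.\tag{22}$$

*Step 4: each code has small probability.* Let $\xi,\xi'$ have the same code, and put $p_t=\Pi v_t$. Rows in $J$ do not contribute to $H_t\Pi$ or $\Pi H_t$. For the other rows, the measurement stays within $\theta$ of a number of modulus at most $\sqrt U$. Hence (3) and $\|A\|^2\le2n$ give
$$\|H_t\Pi\|=\|\Pi H_t\|\le CU,\qquad\|\Pi(H_t-H(\bar z))\|\le C\sqrt U\theta.\tag{23}$$
Also $H_t\succeq-2YI$ and $\eta\|H_t\|\le1$, so $\|I-\eta H_t\|\le1+2\eta Y$.

Let $t'$ be the last sampling time not exceeding $t$, so that $\eta(t-t')\le\tau$. For $t'\le i\le t$, set $q_i=v_i-p_{t'}$. Then
$$\|q_{t'}\|\le2\zeta,\qquad q_{i+1}=(I-\eta H_i)q_i-\eta H_ip_{t'}.$$
Since $e^{2Y\tau}\le2$, it follows that
$$\|(I-\Pi)v_t\|\le\|q_t\|\le4\zeta+CU\tau\|p_{t'}\|.$$
Let $G=\Pi H(\bar z)\Pi$. By (23), $p_{t+1}=(I-\eta G)p_t+\eta e_t$ with
$$\|e_t\|\le C\sqrt U\theta\|p_t\|+CU^2\tau\|p_{t'}\|+CU\zeta\le\frac1{4L}\max_{i\le t}\|p_i\|+CU\zeta,$$
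provided $c_2$ is small.

The subspace $V$ of Lemma 6 depends only on $J$ and lies in the range of $\Pi$. By eigenvalue interlacing, $\dim V\ge m-4m'\ge m/2$. If $\xi-\xi'\in V$, then $p_0=\xi-\xi'$, and Lemma 6 gives $\|\xi-\xi'\|\le C\varrho^{-N}$. By (17), each code has probability at most $e^{-\epsilon mL/8}$.

Together with (22), this shows that the bad set has probability at most $e^{-\epsilon mL/16}\le\sigma$. $\square$

**Proof of Theorem 2.** We have $f(z_0)\le144\Lambda$. If every round achieves the decrease of Lemma 7, Step 1 ends after at most $T$ rounds, where
$$T=C\Lambda^3L^3\ \text{ in case (a)},\qquad T=C(YL)^{11}\log(2\Lambda)\ \text{ in case (b)}.$$
For large $C_1$ we have $T\sigma\le\sqrt\sigma\le1/600$. In case (b), (18) then shows that each of these rounds starts within distance $1/200+T\sigma\le1/150$ of the solution set. So Lemma 7 applies to each round, conditionally on the success of the earlier ones. A union bound gives failure probability at most $T\sigma$, and the number of iterations is at most $TN$. Step 2 is covered by Theorem 1(b). $\square$

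### C. Spectral Initialization

We clip the spectral matrix of [1], in the manner of the truncation in [10]. Let $\bar y=\frac1n\sum_ky_k$, and start from $\sqrt{\bar y}\,v$, where $v$ is a leading unit eigenvector of
$$\Sigma=\frac1n\sum_k\min\big(y_k,\sqrt\omega\,\bar y\big)\,\alpha_k\alpha_k^*.$$
While $f(z)>1$, apply (2) with step size $10^{-4}/(\sqrt\Lambda\,\Theta(z))$. The resulting point is the input $z_0$ of Algorithm 1.

**Proof of Corollary 1.** We have $\mathbb Ey_k^3\le6$ and $\mathbb Ee^{y_k/2}\le2$. Markov's inequality for the twentieth central moment and a union bound show that, with probability at least $1-Cn^{-10}$,
$$\frac1n\sum_ky_k^3\le10,\qquad Y\le22\log n.$$

By Condition 1, $|\bar y-1|\le\epsilon$. Rows outside $S$ are not clipped, by (S2), and rows in $S$ contribute at most $4/\sqrt\omega$ in norm, by (S1). Thus $\|\Sigma-I-\kappa xx^*\|\le2\epsilon$. Comparing the quadratic form at $v$ and at $x$ gives $|x^*v|^2\ge1-8\epsilon$. The starting error is therefore at most $C\sqrt\epsilon\le1/200$.

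While $f>1$ we have $\Theta\le4\sqrt f$. So (18), applied with the current point as $z_0$, lowers the squared error by at least $c/\sqrt\Lambda$ per update. This stage ends within $C\sqrt\Lambda$ updates, at a point with $\Theta\le4$ and error at most $1/200$. The step $10^{-4}/\sqrt\Lambda$ is admissible there. Theorem 2(b), with $C_1\ge20$, and (4) complete the proof. $\square$

## V. Concluding Remarks

With $O(d)$ Gaussian measurements, the unmodified QWF update recovers every quaternion signal from almost every initial point, matching the identifiability theorem of [1]. With a small dither, it also needs asymptotically fewer iterations for a fixed signal than [1] guarantees.

Two limitations remain. We do not bound the time that the undithered iteration spends before (4) applies. Also, the logarithmic exponent in Corollary 1 is not optimized, and its factor $1+d/\sqrt n$ exceeds what is known for modified losses [10], [11] or, over $\mathbb R$, for larger samples [3], [4]. We leave open whether undithered QWF converges in polylogarithmically many iterations for a fixed signal when $n=O(d)$.

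## Appendix: Proof of Lemma 1

We may assume that $d$ and $\omega$ are large in terms of $\epsilon$. We use Bernstein's inequality and standard net bounds [20].

*Operator norms.* For a unit vector $p$, the entries of $Ap$ are independent standard Gaussians in $\mathbb K$. A $1/4$-net gives $\|A^*A/n-I\|\le\epsilon$ with probability at least $1-2e^{-c\epsilon^2n}$.

Likewise, $A_S^*p$ is a standard Gaussian vector for each unit $p\in\mathbb K^S$. The sets with $|S|\le2d\omega^{-1/8}$, together with $1/4$-nets of their unit spheres, give at most $\exp(Cd\omega^{-1/8}\log\omega)$ choices. Hence (S1) holds for all such sets with probability at least $1-2e^{-c\epsilon^2d}$.

*A net of subspaces.* Take an $\omega^{-2}$-net, in Frobenius norm, of the $d\times2$ matrices with orthonormal columns. It has at most $e^{Cd\log\omega}$ elements. For an element $W'$, let
$$\gamma_k'=\alpha_k^*W',\qquad Q=\omega^{1/4},\qquad S'=\{k:\|\gamma_k'\|^2>Q\}.$$
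Each row belongs to $S'$ with probability at most $4e^{-Q/2}$. The binomial tail bound gives
$$\mathbb P\big(|S'|\ge d\omega^{-1/8}\big)\le\exp(-d\omega^{1/8}/4).$$

Consider a product of two real coordinates of $\gamma_k'$, one real coordinate of $\alpha_k^*p$ and one of $\alpha_k^*q$, where $p,q$ are unit vectors. Multiplying it by $\mathbf 1(k\notin S')$ changes its mean by at most $Ce^{-cQ}$ and makes its sub-exponential norm at most $CQ$. Its empirical average is then within $\omega^{-1/8}$ of its mean, except with probability $2\exp(-cd\omega^{1/4})$.

Take a union bound over $W'$, the choices of coordinates, and $1/4$-nets for $p$ and $q$. By bilinearity, with probability at least $1-Ce^{-d}$, all these deviations are at most $C\omega^{-1/8}$ and all the sets $S'$ have size below $d\omega^{-1/8}$.

*A general subspace.* Let $W$ be an orthonormal basis of $E$, let $W'$ be a nearest net element, and put $\gamma_k=\alpha_k^*W$. Define
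$$S=S'\cup\{k:\|\gamma_k-\gamma_k'\|>1/\omega\}.$$
Since $\sum_k\|\gamma_k-\gamma_k'\|^2\le2n\omega^{-4}$, the second set has at most $2d/\omega$ elements. So (S1) holds. Outside $S$ we have $\|\gamma_k\|\le\omega^{1/8}+1$, which gives (S2).

In the empirical averages above, deleting the rows of $S\setminus S'$ costs at most $Q\|A_S\|^2/n\le2Q/\omega$. Replacing $\gamma_k'$ by $\gamma_k$ outside $S$ costs at most $C\sqrt Q/\omega$. Replacing $W'$ by $W$ in the untruncated means costs at most $C\omega^{-2}$. For unit vectors, the summand in (S3) is a linear combination of boundedly many such products, with bounded coefficients. Therefore (S3) holds with error $C\omega^{-1/8}\le\epsilon$. $\square$
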